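\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[4]
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\overline{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Rate--Leakage Tradeoff of Multi-User Blind Symmetric Private Information Retrieval\\ from Many Coded Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-user blind symmetric private information retrieval, $M$ users each hold one index of a file, with ranges $F_1,\ldots,F_M$. The files are kept in $X$-secure $(N,K+X)$ MDS storage with $B$ Byzantine and $U$ unresponsive servers. Zhu, Yan and Tang gave a scheme that spends $T_m$ answer dimensions to hide the $m$-th index from $T_m$ colluding servers, and conjectured that it is optimal. We show that with many servers the right price is $T_m(1-p_m)$, where $p_m$ is the probability with which the colluders are allowed to guess the index. Suppose that $N>K+X+\sum_mT_m+2B+U-1$, and that $K=1$ or $\prod_mp_m\le(10K(N-U))^{-4}$. Then the capacity is
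\[
1-\frac{K+X+\sum_mT_m(1-p_m)+2B-1}{N-U}
\]
up to an additive $O\big(\sqrt{\max_mT_m\cdot\log(N-U)/(N-U)}\big)$. For perfect privacy, $p_m=1/F_m$, this holds with zero error and refutes the conjecture: $N-1$ one-bit users of $N$ replicated, non-colluding servers have capacity tending to $1/2$, whereas the conjectured value is $1/N$. For general $p_m$ it holds for fixed-length answers and failure probability $1/(N-U)$, and it gives the tradeoffs under mutual information, maximal leakage and differential privacy. The converse allows nonlinear schemes and jointly encoded files. For $X=0$, perfect privacy and negligible upload, we also obtain asymptotically matching bounds on the secrecy rate.
\end{abstract}

\begin{IEEEkeywords}
Private information retrieval, capacity, blind privacy, server privacy, information leakage, distributed storage, Hamming balls.
\end{IEEEkeywords}

\section{Introduction}
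Private Information Retrieval (PIR) lets a user read a file from distributed servers without telling them which file is read \cite{Chor}. For long files, a scheme is judged by its \emph{retrieval rate}, the file size divided by the download, and the best rate is the \emph{capacity} \cite{SJ}. Symmetric PIR (SPIR) also keeps the other files from the user. It relies on randomness held by the servers, whose size relative to a file is the \emph{secrecy rate}. With one user and replicated storage, the SPIR capacity does not depend on the number of files \cite{SJsym}.

Lu, Jia and Jafar \cite{LJJ} introduced a multi-user version. A file has $M$ indices, and user $m$ chooses the $m$-th one from $F_m$ values. The choice is hidden from the other users and from any $T_m$ servers. Zhu, Yan and Tang \cite{ZYT} treated $X$-secure $(N,K+X)$ MDS storage with $B$ Byzantine and $U$ unresponsive servers. Their scheme, based on Lagrange encoding, has rate
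\begin{equation}\label{eq:zyt}
1-\frac{K+X+T_1+\ldots+T_M+2B-1}{N-U}
\end{equation}
whenever this is positive. They conjectured that it is optimal, at least as the number of files grows, and they asked for the least secrecy rate.

Each user costs a full $T_m$ in \eqref{eq:zyt}, even a user whose index is a single bit. This matters most when many parties hold small inputs, as in the secure computation and multi-attribute applications that motivate the model. Little was known there. For $N$ replicated servers and $N-1$ one-bit users with $T_m=1$, the bounds of \cite{LJJ,ZYT} place the capacity between $1/N$ and $N/(N+1)$.

This paper determines the capacity to first order when the thresholds $T_m$ are small compared with the number of servers. We treat all privacy levels at once. Let any $T_m$ servers be allowed to guess the $m$-th index with probability $p_m$, so that $p_m=1/F_m$ is perfect privacy. Assume that \eqref{eq:zyt} is positive. If $K>1$, assume also that $\prod_mp_m\le(10K(N-U))^{-4}$; under perfect privacy, logarithmically many users ensure this. We prove that the capacity is obtained from \eqref{eq:zyt} by the substitution
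\[
T_m\ \longmapsto\ T_m(1-p_m),
\]
with an error that vanishes when $\max_mT_m=o\big(\frac{N-U}{\log(N-U)}\big)$. There are three consequences.
\begin{itemize}
\item Under perfect privacy and zero error, user $m$ costs $T_m(1-1/F_m)$. In the example above the capacity tends to $1/2$, so \eqref{eq:zyt} can be too small by a factor of order $N$.
\item With fixed-length answers and a vanishing failure probability, a single scheme is optimal to first order under mutual information, maximal leakage and differential privacy.
\item For $X=0$, perfect privacy and negligible upload, the same substitution gives the least secrecy rate to first order. In the example it tends to $1$, against $N-1$ in \cite{ZYT}.
\end{itemize}

The scheme interpolates the database only on a Hamming ball of labels, which takes a polynomial whose degree is the radius of the ball. An erasure code across several balls removes all failures in the perfectly private case. The converse runs many executions side by side so that many answers coincide. A conditioning argument then accounts for the MDS storage, however the files are mixed in it.

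Section \ref{sec:model} gives the model and Section \ref{sec:scheme} the scheme. Section \ref{sec:converse} proves the converse and the capacity theorem. Section \ref{sec:related} discusses earlier work, and Section \ref{sec:conclusion} concludes.

We use the following notation.
\begin{itemize}
\item $[n]=\{1,\ldots,n\}$, and $A_{\cS}=(A_n)_{n\in\cS}$;
\item $\mathbf 1[\cdot]$ is the indicator of an event;
\item entropies are in $q$-ary units unless stated otherwise.
\end{itemize}

\section{System Model}\label{sec:model}
The labels form the group $\Theta=\mathbb Z_{F_1}\times\ldots\times\mathbb Z_{F_M}$ of size $F$, where $F_m\ge2$. The database $\cW=(\mathbf W^f)_{f\in\Theta}$ consists of independent uniform files in $\mathbb F_q^L$. Server $n\in[N]$ stores $\cY_n$. For all $|\cX|=X$, $|\cS|=K+X$ and $n\in[N]$,
\begin{equation}\label{eq:storage}
I(\cY_{\cX};\cW)=0,\quad H(\cW|\cY_{\cS})=0,\quad H(\cY_n)\le\frac{FL}{K}.
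\end{equation}
The storage code may be nonlinear and may mix different files.

User $m$ has a uniform index $\theta_m\in\mathbb Z_{F_m}$ and private randomness $\cZ_m$. Server $n$ has randomness $\widetilde{\cZ}_n$. Write $\theta=\theta_{[M]}$ and $\widetilde{\cZ}=\widetilde{\cZ}_{[N]}$. The variables $(\cW,\cY_{[N]})$, $\widetilde{\cZ}$, $\theta_1,\ldots,\theta_M$, $\cZ_1,\ldots,\cZ_M$ are finite and mutually independent.

From $(\theta_m,\cZ_m)$, user $m$ computes a query $Q_n^m$ for each server $n$. The collection of all queries is $Q$. The prescribed answer $A_n$ is a function of $(Q_n^1,\ldots,Q_n^M,\cY_n,\widetilde{\cZ}_n)$ and goes to all users. There are three requirements.
\begin{itemize}
\item\textbf{Correctness:} Every user recovers $\mathbf W^\theta$, even if up to $U$ answers are missing and up to $B$ others are altered arbitrarily.
\item\textbf{User Privacy:} For each $m$ and each set $\cS$ of $T_m\ge1$ servers,
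\begin{equation}\label{eq:user}
\sum_x\max_a\Pr[\theta_m=a,\,Q^m_{\cS}=x]\le p_m,
\end{equation}
where $1/F_m\le p_m\le1$. The left side is the best probability of guessing $\theta_m$ from $Q^m_{\cS}$. For $p_m=1/F_m$, the condition is equivalent to $I(Q^m_{\cS};\theta_m)=0$.
\item\textbf{Blind Privacy and Server Privacy:} For each $m$,\footnote{As in \cite{LJJ}, the user's own variables are conditioned on. The condition concerns the prescribed answers. This follows \cite{ZYT}, where Byzantine answers are taken to carry no information. Servers that deliberately pass their views to a user, as in \cite{NAU}, are outside the model.}
\begin{equation}\label{eq:blind}
I(A_{[N]};\cW,\theta\,|\,\theta_m,\cZ_m,\mathbf W^\theta)=0.
\end{equation}
\end{itemize}

We consider two classes of schemes. In both, $q$, $L$ and the storage code may be chosen freely.
\begin{enumerate}
\item An \emph{exact} scheme has $p_m=1/F_m$ for all $m$ and is always correct. This is the setting of \cite{ZYT}. Its retrieval and secrecy rates are
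\[
R=\frac{L}{\max_{|\mathcal U|=U}\sum_{n\notin\mathcal U}H(A_n)},\qquad\rho=\frac{H(\widetilde{\cZ})}{L}.
\]
Let $C$ be the supremum of $R$. Let $\rho^*$ be the infimum of $\liminf\rho$ over sequences of exact schemes with negligible upload, that is, with $H(Q)/L\to0$.
\item A \emph{leaky} scheme has given values $p_m$, and each answer consists of $d$ symbols, so that $R=L/((N-U)d)$. Correctness is required whenever $(\theta,Q)$ lies outside a failure set of probability at most $\epsilon<1$. Condition \eqref{eq:blind} is not relaxed. Let $C_\epsilon$ be the supremum of $R$.
\end{enumerate}
Table \ref{tab:par} lists the derived parameters. In these terms, \eqref{eq:zyt} equals $(N_0-T)/\Nb$.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Derived Parameters}\label{tab:par}
\begin{tabular}{|l|l|}
\hline
$\Nb=N-U$ & responsive servers\\\hline
$N_1=N-U-2B$ & dimensions left after error correction\\\hline
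$N_0=N_1-(K+X-1)$ & dimensions left after the storage code\\\hline
$T=\sum_mT_m$,\ \ $\tau=\max_mT_m$ & total and largest threshold\\\hline
$\mu=\sum_mT_m(1-p_m)$ & collusion cost\\\hline
\end{tabular}
\end{table}

\section{A Scheme Based on Interpolation over Hamming Balls}\label{sec:scheme}
We begin with a lemma. For $e\in\Theta$ let $\wt(e)=\sum_{m:e_m\ne0}T_m$. Fix an integer $r\ge0$ and let
\[
\cN(c)=\{f\in\Theta:\wt(f-c)\le r\}
\]
be the ball with center $c$. Consider polynomials in variables $y_{m,a}$, for $m\in[M]$ and $a\in\mathbb Z_{F_m}$, where $y_{m,a}$ has weighted degree $T_m$. Let $\mathbf y(\theta)$ be the point with $y_{m,a}=\mathbf 1[\theta_m=a]$.

\begin{Lemma}\label{lem:ball}
Let $q>F$ be prime and $c\in\Theta$. There are polynomials $\ell_{c,f}$, $f\in\cN(c)$, of weighted degree at most $r$, and a polynomial $\Gamma_c$ of weighted degree at most $r+\tau$, such that over $\mathbb F_q$:
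\begin{enumerate}
\item if $\theta\in\cN(c)$, then $\ell_{c,f}(\mathbf y(\theta))=\mathbf 1[f=\theta]$ and $\Gamma_c(\mathbf y(\theta))=0$;
\item if $\theta\notin\cN(c)$, then $\Gamma_c(\mathbf y(\theta))\ne0$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
The monomial $u_f=\prod_{m:f_m\ne c_m}y_{m,f_m}$ has weighted degree $\wt(f-c)$. Its value at $\mathbf y(\theta)$ is $1$ if $\theta$ agrees with $f$ wherever $f$ differs from $c$, and is $0$ otherwise. Thus $u_f(\mathbf y(f))=1$, while $u_f(\mathbf y(\theta))=0$ if $\theta\ne f$ and $\wt(\theta-c)\le\wt(f-c)$. Ordered by weight, the matrix $(u_f(\mathbf y(\theta)))_{f,\theta\in\cN(c)}$ is unitriangular. Inverting it gives the $\ell_{c,f}$.

Let $\Gamma_c$ be the sum of all $u_f$ with $r<\wt(f-c)\le r+\tau$. It vanishes on the ball. If $\theta\notin\cN(c)$, move from $c$ to $\theta$ one coordinate at a time. The first label outside the ball contributes $1$ to $\Gamma_c(\mathbf y(\theta))$. This value is therefore an integer between $1$ and $F<q$.
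\end{IEEEproof}

\subsection{Public Parameters}
Choose $r$ so that
\begin{equation}\label{eq:lambda}
\lambda\triangleq N_1-r-\max\{K+X-1,\tau\}\ge1 .
\end{equation}
Note that $\lambda\ge N_0-r-\tau$. Take a prime $q>\max\{F,N+\lambda K\}$ and distinct elements $\alpha_n,\beta_{i,s}\in\mathbb F_q$ for $n\in[N]$, $i\in[\lambda]$, $s\in[K]$. Let $\phi_i^s$ be the polynomial of degree $\lambda-1$ with $\phi_i^s(\beta_{i',s})=\mathbf 1[i=i']$.

The scheme uses $J$ balls, specified by shifts $v_1,\ldots,v_J\in\Theta$, and two integers $k,b$. It has two versions.
\begin{itemize}
\item\emph{Exact version:} $J=F$, the shifts enumerate $\Theta$, $k=|\cN(0)|$ and $b=J-k$.
\item\emph{Leaky version:} $J=k=b=1$ and $v_1=0$.
\end{itemize}
For $j\in[J]$ put $\mathbf x_j=(1,j,\ldots,j^{k-1})$ and $\mathbf x'_j=(1,j,\ldots,j^{b-1})$. Any $k$ of the rows $\mathbf x_j$ are linearly independent, and so are any $b$ of the rows $\mathbf x'_j$.

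\subsection{Secure Lagrange Storage}
We keep the storage code of \cite{ZYT}. A file is divided into $\nu$ blocks, which are treated alike, and we describe one of them. A block of $\mathbf W^f$ consists of column vectors $\mathbf w^f_{i,s}\in\mathbb F_q^k$, for $i\in[\lambda]$ and $s\in[K]$. Hence $L=\nu\lambda Kk$.

Independently for each $f$ and $i$, let $\varphi_i^f$ be a uniformly random $\mathbb F_q^k$-valued polynomial of degree less than $K+X$, subject to
\[
\varphi_i^f(\beta_{i,s})=\mathbf w^f_{i,s},\qquad s\in[K].
\]
Server $n$ stores all values $\varphi_i^f(\alpha_n)$, which amount to $FL/K$ symbols. A polynomial of degree less than $K+X$ corresponds bijectively to its values at any $K+X$ points. So any $K+X$ servers determine the files, and any $X$ servers hold uniform symbols whatever the files are. This gives \eqref{eq:storage}.

\subsection{Example for Illustration}\label{sec:example}
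Take the parameters of the worked example in \cite{ZYT}: $N=13$, $M=K=X=T_1=T_2=2$ and $B=U=1$. Then $N_1=10$. Let the indices be bits, with perfect privacy, and choose $r=2$, so that $\lambda=5$.

The ball around $00$ is $\{00,10,01\}$. Write $y_m=y_{m,1}$, and let $\zeta$ be a random symbol unknown to the users. The polynomial
\[
(1-y_1-y_2)\varphi^{00}+y_1\varphi^{10}+y_2\varphi^{01}+y_1y_2\zeta
\]
selects the right file on the ball and is pure noise at $11$. Substitute query polynomials of degree $2$ for $y_1,y_2$. As the storage polynomials have degree $3$, the result has degree $5$, while interpolation on all four labels would need degree $7$. The ten available dimensions therefore carry five desired symbols instead of three.

Each label lies in three of the four balls. A $(4,3)$ erasure code across the balls thus delivers $15$ symbols for every $4\cdot12$ downloaded. The retrieval rate is $5/16$ and the secrecy rate is $5/3$, compared with $1/4$ and $7/3$ in \cite{ZYT}. The users must also learn which ball was missed, without learning each other's indices. For this purpose the balls are numbered relative to a random label, as follows.

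\subsection{General Construction}
\subsubsection*{Queries}
Independently of $\theta_m$, user $m$ draws $e_m\in\mathbb Z_{F_m}$. It is $0$ with probability $p_m$ and is otherwise uniform on the nonzero elements. The user sends the \emph{hint} $c_m=\theta_m-e_m$ to every server. In the exact version the hint is uniform and independent of $\theta_m$.

For all $a,i,s$, the user also draws an independent uniform polynomial $Q^{m,a}_{i,s}$ of degree at most $T_m$, subject to $Q^{m,a}_{i,s}(\beta_{i,s})=\mathbf 1[\theta_m=a]$. Server $n$ receives its value at $\alpha_n$. With $\mathbf Q_{i,s}=(Q^{m,a}_{i,s})_{m,a}$, we have $\mathbf Q_{i,s}(\beta_{i,s})=\mathbf y(\theta)$.

Put $c=c_{[M]}$ and $e=e_{[M]}$. Ball $j$ has center $c^j=c+v_j$, which the servers know. Call $j$ \emph{good} if $\theta\in\cN(c^j)$, that is, if $\wt(e-v_j)\le r$. Call it \emph{bad} otherwise. In the exact version there are always exactly $k$ good balls. In both versions at most $b$ balls are bad.

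\subsubsection*{Answers}
The servers hold the following independent uniform objects, drawn afresh for each block:
\begin{itemize}
\item vectors $\zeta_{i,s}\in\mathbb F_q^b$, known to all servers;
\item polynomials $\psi^{j,s}$ of degree less than $N_1$ that vanish at $\beta_{1,s},\ldots,\beta_{\lambda,s}$, of which server $n$ holds the values at $\alpha_n$.
\end{itemize}
For $j\in[J]$ and $s\in[K]$, define
\begin{align}
D^{j}_{i,s}(\alpha)&=\sum_{f\in\cN(c^j)}\ell_{c^j,f}(\mathbf Q_{i,s}(\alpha))\,\mathbf x_j\varphi_i^f(\alpha)\notag\\
&\qquad+\Gamma_{c^j}(\mathbf Q_{i,s}(\alpha))\,\mathbf x'_j\zeta_{i,s},\notag\\
A^{j,s}(\alpha)&=\sum_{i\in[\lambda]}\phi_i^s(\alpha)D^{j}_{i,s}(\alpha)+\psi^{j,s}(\alpha).\label{eq:answer}
\end{align}
Server $n$ can compute every $A^{j,s}(\alpha_n)$ and returns these values. Once for all blocks, it also returns the value at $\alpha_n$ of
\[
A^0(\alpha)=\sum_{m,a}F_1\cdots F_{m-1}\langle a-c_m\rangle\,Q^{m,a}_{1,1}(\alpha)+\psi^0(\alpha).
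\]
Here $\langle\cdot\rangle$ is the least nonnegative residue modulo $F_m$, and $\psi^0$ is a further uniform polynomial of degree less than $N_1$ that vanishes at $\beta_{1,1}$.

\subsubsection*{Decoding}
By Lemma \ref{lem:ball}, $\deg D^j_{i,s}\le r+\max\{K+X-1,\tau\}$. By \eqref{eq:lambda}, all $A^{j,s}$ and $A^0$ have degree less than $N_1$. Their evaluations lie in a Reed--Solomon code of distance $2B+U+1$, so every user recovers these polynomials.

The value $A^0(\beta_{1,1})$ is the integer below $F$ whose mixed-radix digits are $e_1,\ldots,e_M$. It tells the users which balls are good. Moreover,
\begin{align}
A^{j,s}(\beta_{i,s})&=\sum_{f\in\cN(c^j)}\ell_{c^j,f}(\mathbf y(\theta))\,\mathbf x_j\mathbf w^f_{i,s}\notag\\
&\qquad+\Gamma_{c^j}(\mathbf y(\theta))\,\mathbf x'_j\zeta_{i,s},\label{eq:value}
\end{align}
which equals $\mathbf x_j\mathbf w^\theta_{i,s}$ for good $j$. Any $k$ good balls therefore yield the desired file.

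\begin{Theorem}\label{thm:scheme}
Let $r\ge0$ satisfy \eqref{eq:lambda}, and let $\pi_r=\Pr[\wt(e)\le r]$. As $\nu\to\infty$ with the queries unchanged:
\begin{enumerate}
\item the exact version achieves
\[
R=\frac{\lambda\pi_r}{\Nb},\qquad\rho=\frac{N_1}{\lambda\pi_r}-1;
\]
\item the leaky version achieves $R=\lambda/\Nb$ with failure probability $1-\pi_r$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
An answer has $\nu KJ+1$ symbols, so the limiting rate is at least $\lambda k/(J\Nb)$. In the exact version $e$ is uniform, and hence $k/J=\pi_r$. Apart from $\psi^0$, that version uses
\[
\nu K\big(J(N_1-\lambda)+\lambda(J-k)\big)=\nu K(JN_1-\lambda k)
\]
random symbols. Dividing by $L$ gives $\rho$. The leaky version fails only if $\wt(\theta-c)>r$, an event determined by $(\theta,Q)$. The privacy conditions are proved in the Appendix.
\end{IEEEproof}

\begin{Remark}
The gain can persist when the number of files alone tends to infinity. In Section \ref{sec:example}, change $N$ to $11$ and let $F_2$ be arbitrary. Then $\lambda=3$ and $\pi_2>1/2$. The rate exceeds $3/20$ for every $F_2$, whereas \eqref{eq:zyt} equals $1/10$.
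\end{Remark}

\subsection{Complexity Analysis}
User $m$ sends each server one hint and $\lambda KF_m$ field elements. The field is larger than in \cite{ZYT}, with symbols of $O(\log F+\log N)$ bits. The exact version does not need all $F$ shifts. Draw $J>\ln F/(2\eta^2)$ shifts at random, and take $q\ge J$. By Hoeffding's inequality and a union bound over $e$, some outcome has at least $(\pi_r-\eta)J$ good balls for every $e$. Using it with $k=\lceil(\pi_r-\eta)J\rceil$ and $b=J-k$ keeps zero error and loses at most $\eta$ in rate.

\section{Converse and Capacity}\label{sec:converse}
The users' variables are independent of the servers' variables. Until the last step of the proof of Theorem \ref{thm:converse}, entropies are computed with the indices, the queries and all auxiliary random choices held fixed, and $\E$ averages over them.

\subsection{Three Lemmas}
The first lemma is the usual cut-set argument for Byzantine servers, as in \cite{BUbyz}.

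\begin{Lemma}\label{lem:cut}
Fix $(\theta,Q)$ of positive probability outside the failure set. If $|\cH|=N_1$, then $\mathbf W^\theta$ is a function of $A_{\cH}$.
\end{Lemma}
\begin{IEEEproof}
Suppose that two values of $(\cW,\cY_{[N]},\widetilde{\cZ})$ give the same $A_{\cH}$. Of the remaining answers, erase $U$, take $B$ from the first value and take $B$ from the second. A user may receive this word in either case, so the two desired files are equal.
\end{IEEEproof}

The second lemma builds queries for several indices that look identical to a given coalition.

\begin{Lemma}\label{lem:couple}
Let $|\cS|=T_m$. There are a random nonempty set $\Omega_m\subseteq\mathbb Z_{F_m}$ and random query tuples $Q^m_{[N]}(a)$, $a\in\Omega_m$, such that:
\begin{enumerate}
\item $Q^m_{\cS}(a)$ is the same for all $a\in\Omega_m$;
\item if $f_m$ is then drawn uniformly from $\Omega_m$, the pair $(f_m,Q^m_{[N]}(f_m))$ is distributed as $(\theta_m,Q^m_{[N]})$;
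\item $\E[1/|\Omega_m|]\le p_m$. In particular, $\Omega_m=\mathbb Z_{F_m}$ if $p_m=1/F_m$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Let $\sigma(a,x)=\Pr[\theta_m=a,Q^m_{\cS}=x]$. For $u>0$ put $\Omega(x,u)=\{a:\sigma(a,x)>u\}$. Since $\sum_x\int_0^\infty|\Omega(x,u)|\,du=1$, we may draw $(x,u)$ with density $|\Omega(x,u)|$. Set $\Omega_m=\Omega(x,u)$. For each $a\in\Omega_m$, draw $Q^m_{[N]}(a)$ from the law of the user's queries given $\theta_m=a$ and $Q^m_{\cS}=x$. This gives the first property.

The probability of drawing $x$ and then $f_m=a$ is $\int_0^\infty\mathbf 1[a\in\Omega(x,u)]\,du=\sigma(a,x)$, which gives the second. Finally, $\E[1/|\Omega_m|]=\sum_x\max_a\sigma(a,x)$, and \eqref{eq:user} gives the third.
\end{IEEEproof}

The third lemma says that servers with independent contents reveal little about a file that none of them can guess.

\begin{Lemma}\label{lem:indep}
On one probability space, let $Y_1,\ldots,Y_K$ be independent, and let $V_1,\ldots,V_{F_0}$ be independent. The two families may depend on each other. Independently of both, draw $(g,a_1,\ldots,a_K)$, where $g$ is uniform on $[F_0]$ and $a_n$ is a function on the range of $Y_n$. Put $O_n=a_n(Y_n)$. Suppose that $H(V_i)\le\Lambda$ and $\E H(O_n)\le\Lambda$ for all $i,n$. Suppose also that $g$ cannot be guessed from any single $a_n$ with probability above $\kappa^{-4}$, where $\kappa\ge1$. Then
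\[
\E\,I(V_g;O_{[K]})\le5K\Lambda/\kappa .
\]
\end{Lemma}
\begin{IEEEproof}
We build side information $G_0,G_1,\ldots$, starting with $G_0$ empty. To obtain $G_{t+1}$ from $G_t$, append $a'_n(Y_n)$ for every $n$, where $a'_n$ is a fresh independent copy of $a_n$. With probability $1/\kappa$, also append $V_{g'}$ for a fresh uniform $g'$. Let $Y_{-n}=(Y_{n'})_{n'\ne n}$. The chain rule gives
\[
H(O_{[K]}|G_t,V_g)\ge\sum_nH(O_n|G_t,V_g,Y_{-n}).
\]
Together with $H(O_{[K]}|G_t)\le\sum_nH(O_n|G_t)$, this implies
\begin{equation}\label{eq:split}
\E I(V_g;O_{[K]})\le\E I(V_g;G_t)+\sum_n(x_{n,t}+z_{n,t}),
\end{equation}
where
\begin{align*}
x_{n,t}&=\E I(O_n;Y_{-n}|G_t),\\
z_{n,t}&=\E I(O_n;V_g|G_t,Y_{-n}).
\end{align*}
We average \eqref{eq:split} over $0\le t<S\triangleq\lceil F_0/\kappa\rceil$.

First, the $V_i$ are independent and $t\le F_0/\kappa$, so
\[
\E I(V_g;G_t)\le\frac{\E H(G_t)}{F_0}\le\frac{t(K+1)\Lambda}{F_0}\le\frac{2K\Lambda}{\kappa}.
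\]

Second, fix $n$ and let $\Phi_t=\E I(Y_n;Y_{-n}|G_t)$, so that $\Phi_0=0$. Appending $a'_n(Y_n)$ to $G_t$ lowers this quantity by exactly $x_{n,t}$. Appending functions of $Y_{-n}$ does not raise it, and appending $V_{g'}$ raises it by at most $\Lambda$. Hence $0\le\Phi_{t+1}\le\Phi_t-x_{n,t}+\Lambda/\kappa$. The average of $x_{n,t}$ is thus at most $\Lambda/\kappa$.

Third, let $z'_{n,t}$ be $z_{n,t}$ with $g$ replaced by an independent uniform index. The quantity $\Psi_t=\E H(O_n|G_t,Y_{-n})$ satisfies $\Psi_0\le\Lambda$ and $0\le\Psi_{t+1}\le\Psi_t-z'_{n,t}/\kappa$. So the average of $z'_{n,t}$ is at most $\kappa\Lambda/S\le\kappa^2\Lambda/F_0$. By Markov's inequality, $\max_i\Pr[g=i|a_n]\le\kappa^{-3}$ except with probability at most $1/\kappa$. In the exceptional case the mutual information is at most $\Lambda$. Therefore
\[
z_{n,t}\le\Lambda/\kappa+F_0\kappa^{-3}z'_{n,t},
\]
and the average of $z_{n,t}$ is at most $2\Lambda/\kappa$. Substituting the three estimates in \eqref{eq:split} proves the lemma.
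\end{IEEEproof}

\subsection{General Upper Bound}
We use Han's inequality \cite{Han}: for a uniformly random subset $\cR\subseteq\cH$ of a given size, the mean of $H(A_{\cR})$ is at least $\frac{|\cR|}{|\cH|}H(A_{\cH})$.

\begin{Theorem}\label{thm:converse}
Assume $T<N_0$. If $K=1$, let $\cG=\emptyset$. If $K>1$, let $\cG\subseteq[M]$ satisfy $\prod_{m\in\cG}p_m\le(10K\Nb)^{-4}$. Put
\[
P=N_0-\sum_{m\notin\cG}T_m(1-p_m).
\]
\begin{enumerate}
\item Every leaky scheme has $R\le P/\Nb+\epsilon$.
\item Every exact scheme has $R\le P/\Nb$.
\item If $X=0$, every exact scheme has
\[
\rho\ge N_1/P-1-H(Q)/L .
\]
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
Put $\chi=\mathbf 1[K>1]$, and put $\epsilon=0$ for an exact scheme. Fix a set $\cH$ of $N_1$ servers and let $h=\E H(A_{\cH})$. Choose disjoint subsets $\cX$, $\cK$ and $\cS_m$, $m\notin\cG$, of $\cH$, with sizes $X$, $\chi K$ and $T_m$. They fit because $X+K+T\le N_1$.

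\emph{Step 1: Parallel executions.}
Apply Lemma \ref{lem:couple} independently to each $m\notin\cG$, with the set $\cS_m$. Let $\Omega=\prod_{m\notin\cG}\Omega_m$. The users in $\cG$ draw their indices $g=\theta_{\cG}$ and their queries as usual. Each $f\in\Omega$ now defines an execution with label $(g,f)$, in which user $m\notin\cG$ sends $Q^m_{[N]}(f_m)$. Let $A_n(f)$ be its answers. All executions use the same storage and server randomness. For $f$ uniform in $\Omega$, execution $f$ is distributed as a real one. Write
\[
\mathbf A_n=(A_n(f))_{f\in\Omega},\qquad V_g=(\mathbf W^{(g,f)})_{f\in\Omega}.
\]

Let $E=(\cY_{\cX},\widetilde{\cZ})$. Given $E$, the files are still independent and uniform. If $\Omega'\subseteq\Omega$ is the set of executions outside the failure set, Lemma \ref{lem:cut} gives
\begin{align}
|\Omega'|L&\le I(V_g;\mathbf A_{\cH}|E)\notag\\
&\le I(V_g;\mathbf A_{\cK}|E)+H(\mathbf A_{\cH}|\mathbf A_{\cK},E).\label{eq:two}
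\end{align}
Also, $\E[|\Omega'|/|\Omega|]\ge1-\epsilon$.

\emph{Step 2: The cost of the storage code.}
We claim that
\begin{equation}\label{eq:first}
\E\frac{I(V_g;\mathbf A_{\cK}|E)}{|\Omega|}\le\chi\,\frac{L+h}{2N_1}.
\end{equation}
For $K=1$ the set $\cK$ is empty and there is nothing to prove. For $K>1$, \eqref{eq:storage} gives
\[
FL\le H(\cY_{\cK}|E)\le\sum_{n\in\cK}H(\cY_n|E)\le FL,
\]
so the $\cY_n$, $n\in\cK$, are independent given $E$.

Fix a value of $E$ and the outcome of Lemma \ref{lem:couple} for all $m\notin\cG$. The map $a_n:\cY_n\mapsto\mathbf A_n$ then depends only on the queries $(Q^m_n)_{m\in\cG}$. As the users are independent, $g$ can be guessed from $a_n$ with probability at most $\prod_{m\in\cG}p_m$. Apply Lemma \ref{lem:indep} with $\kappa=10K\Nb$ and
\[
\Lambda=|\Omega|L+\sum_{f\in\Omega}\E H(A_{\cH}(f)),
\]
where the last sum is computed under the fixed values. The average of $\Lambda/|\Omega|$ over those values is at most $L+h$. Since $5K/\kappa\le1/(2N_1)$, we obtain \eqref{eq:first}.

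\emph{Step 3: Repeated answers.}
Draw $c$ uniformly from $\Omega$, and list $\Omega$ by increasing Hamming distance from $c$. Suppose $f_m\ne c_m$, and let $f'$ be $f$ with its $m$-th coordinate reset to $c_m$. Then $f'$ precedes $f$. The servers in $\cS_m$ receive the same queries in both executions, so $A_{\cS_m}(f)=A_{\cS_m}(f')$. Moreover, $A_{\cX}(f)$ is a function of $E$. Define
\[
\cR(f)=\cX\cup\cK\cup\bigcup_{m\notin\cG:\,f_m\ne c_m}\cS_m .
\]
The chain rule along the list gives
\[
H(\mathbf A_{\cH}|\mathbf A_{\cK},E)\le\sum_{f\in\Omega}H\big(A_{\cH}(f)\,\big|\,A_{\cR(f)}(f)\big).
\]

Now draw $f$ uniformly from $\Omega$, independently of $c$, and drop it from the notation. Dividing \eqref{eq:two} by $|\Omega|$ and averaging, we get
\begin{equation}\label{eq:main}
(1-\epsilon)L\le\E H(A_{\cH}|A_{\cR})+\chi\,\frac{L+h}{2N_1}.
\end{equation}
Since $\Pr[f_m=c_m]=\E[1/|\Omega_m|]\le p_m$ and $N_1-X-\chi K=N_0-\chi$,
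\begin{equation}\label{eq:size}
N_1-\E|\cR|\le P-\chi .
\end{equation}

\emph{Step 4: Retrieval rates.}
In a leaky scheme, $H(A_{\cH}|A_{\cR})\le(N_1-|\cR|)d$ and $h\le N_1d$. Also $L\le N_1d$, by Lemma \ref{lem:cut}. Thus \eqref{eq:main} and \eqref{eq:size} give $(1-\epsilon)L\le Pd$. Hence $L/d\le P+\epsilon N_1$, which proves the first claim.

In an exact scheme every $\Omega_m$ is the whole range. The set $\{m\notin\cG:f_m\ne c_m\}$ is then independent of the label and the queries of execution $f$. Average \eqref{eq:main} over all choices of the disjoint subsets of $\cH$. After this averaging, $\cR$ is independent of the execution and is uniform given its size. Han's inequality and \eqref{eq:size} bound the first term of \eqref{eq:main} by $(P-\chi)h/N_1$. As $L\le h$ by Lemma \ref{lem:cut},
\begin{equation}\label{eq:joint}
L\le Ph/N_1 .
\end{equation}

From here on, entropies are taken over all the randomness, so $h=H(A_{\cH}|\theta,Q)$. Fix $\mathcal U$ of size $U$, and let $\cH$ consist of the $N_1$ servers outside $\mathcal U$ with the smallest $H(A_n)$. Then $h\le\frac{N_1}{\Nb}\sum_{n\notin\mathcal U}H(A_n)$, and \eqref{eq:joint} proves the second claim.

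\emph{Step 5: Secrecy rate.}
Let $X=0$. Any $K$ servers determine $\cW$ and have joint entropy at most $H(\cW)$. So the storage is a function of $\cW$, and
\begin{align*}
h-L&\overset{(a)}{=}H(A_{\cH}|\theta,\cZ_{[M]},\mathbf W^\theta)\\
&\le H(A_{[N]}|\theta_1,\cZ_1,\mathbf W^\theta)\\
&\overset{(b)}{=}H(A_{[N]}|\theta,\cZ_1,\cW)\\
&\overset{(c)}{\le}H(\widetilde{\cZ})+H(Q).
\end{align*}
Here $(a)$ uses Lemma \ref{lem:cut} and the fact that $\cZ_{[M]}$ affects the answers only through $Q$; $(b)$ is \eqref{eq:blind}; and $(c)$ holds because $(\cW,\widetilde{\cZ},Q)$ determines the answers. Combining this with \eqref{eq:joint} proves the third claim.
\end{IEEEproof}

\subsection{Capacity with Many Servers}
Put
\begin{align*}
\Delta_1&=\sqrt{\tfrac12\tau\Nb\ln\Nb}+\tau+1,\\
\Delta_2&=\mathbf 1[K>1]\cdot\tau\big(1+4\ln(10K\Nb)\big).
\end{align*}

\begin{Theorem}\label{thm:capacity}
Assume that $T<N_0$, and that $K=1$ or $\prod_mp_m\le(10K\Nb)^{-4}$.
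\begin{enumerate}
\item For leaky schemes and $1/\Nb\le\epsilon<1$,
\[
-\Delta_1\le\Nb C_\epsilon-(N_0-\mu)\le\Delta_2+\epsilon\Nb .
\]
\item For exact schemes, where $\mu=\sum_mT_m(1-1/F_m)$,
\[
-\Delta_1\le\Nb C-(N_0-\mu)\le\Delta_2 .
\]
\item For exact schemes with $X=0$,
\[
-\Delta_1\le\frac{N_1}{1+\rho^*}-(N_0-\mu)\le\Delta_2 .
\]
\end{enumerate}
In particular, $C$ and $C_{1/\Nb}$ are $\frac{N_0-\mu}{\Nb}+O\big(\sqrt{\tau\log\Nb/\Nb}\big)$, with an absolute constant.
\end{Theorem}
\begin{IEEEproof}
Let $u=\sqrt{\frac12\tau\Nb\ln\Nb}$ and $r=\lfloor\mu+u\rfloor$. The integer $\wt(e)$ has mean $\mu$ and is a sum of independent terms with ranges $T_m$. Since $\sum_mT_m^2\le\tau\Nb$, Hoeffding's inequality gives
\[
1-\pi_r\le\exp\big(-2u^2/(\tau\Nb)\big)=1/\Nb .
\]
We have $\lambda\ge N_0-\mu-u-\tau$. If $\lambda\le0$, the lower bounds are trivial. Otherwise $\lambda\ge\lambda\pi_r\ge\lambda-1\ge N_0-\mu-\Delta_1$, and they follow from Theorem \ref{thm:scheme}.

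For the upper bounds use Theorem \ref{thm:converse}. If $K>1$, take $\cG$ minimal under inclusion. Removing one member leaves a product larger than $(10K\Nb)^{-4}$. As $1-p\le-\ln p$, it follows that $\sum_{m\in\cG}(1-p_m)\le1+4\ln(10K\Nb)$. Hence $P\le N_0-\mu+\Delta_2$.

The last statement follows from $K\le\Nb$ when $\tau\log\Nb\le\Nb$. Otherwise it is trivial, since all rates lie in $[0,1]$.
\end{IEEEproof}

\begin{Corollary}\label{cor:leak}
The first part of Theorem \ref{thm:capacity} remains true, under the same hypotheses, if \eqref{eq:user} is replaced by one of the following conditions on each channel $\theta_m\to Q^m_{\cS}$, with $p_m$ as indicated.
\begin{enumerate}
\item Maximal leakage at most $\gamma_m\le\ln F_m$ nats: $p_m=\exp(\gamma_m)/F_m$.
\item $\gamma_m$-differential privacy, that is, all likelihood ratios at most $\exp(\gamma_m)$: $p_m=\exp(\gamma_m)/(\exp(\gamma_m)+F_m-1)$.
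\item Mutual information at most $\gamma_m\le\ln F_m$ nats: $p_m$ is the root in $[1/F_m,1]$ of
\[
\ln F_m+p\ln p+(1-p)\ln\frac{1-p}{F_m-1}=\gamma_m .
\]
\end{enumerate}
\end{Corollary}
\begin{IEEEproof}
Each condition implies \eqref{eq:user}. For the first, the maximal leakage is $\ln\sum_x\max_a\Pr[Q^m_{\cS}=x|\theta_m=a]$. For the second use Bayes' rule, and for the third use Fano's inequality. So the converse applies. In our scheme a coalition sees only the hint and independent uniform symbols, as shown in the Appendix. The channel $\theta_m\to c_m$ meets each condition with equality.
\end{IEEEproof}

\begin{Remark}
The upload term in Theorem \ref{thm:converse} cannot be dropped when $M\ge2$. Two users can each generate and upload a copy of the server randomness of Section \ref{sec:scheme}, and the servers can add the copies. Every user misses at least one summand, so \eqref{eq:blind} holds with $\rho=0$. The upload then grows linearly in $L$.
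\end{Remark}

\section{Related Work and Comparison}\label{sec:related}
The closest works are \cite{LJJ,ZYT}. The storage, query, intermediate and noise polynomials of Section \ref{sec:scheme} are those of \cite{ZYT}. The new parts are the function that the servers evaluate, the hints, and the coding across balls. In \cite{LJJ}, the rate $1-(T_1+T_2)/N$ is proved optimal for two users and replicated storage, when both ranges tend to infinity and the coding length stays bounded. This agrees with Theorem \ref{thm:converse}, which for $K=1$ tends to \eqref{eq:zyt} as all $F_m\to\infty$. The general upper bound of \cite[Cor.~2]{LJJ} accounts for one user at a time. Table \ref{tab:comp} shows the comparison for one-bit users.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.5}
\caption{Limits as $N\to\infty$ with $M/N\to\omega\in(0,1)$, for Exact Schemes with $F_m=2$, $T_m=K=1$, $X=B=U=0$ and Negligible Upload}\label{tab:comp}
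\begin{tabular}{|l|c|c|}
\hline
& Retrieval Rate & Secrecy Rate\\\hline
Schemes of \cite{LJJ,ZYT} & $1-\omega$ & $\frac{\omega}{1-\omega}$\\\hline
Upper bound of \cite{LJJ} & $1$ & --\\\hline
Optimum (Theorem \ref{thm:capacity}) & $1-\frac\omega2$ & $\frac{\omega}{2-\omega}$\\\hline
\end{tabular}
\end{table}

The problem is also a form of homomorphic secret sharing. Barkol, Ishai and Weinreb \cite{BIW} showed that additive reconstruction of a product of $M$ secrets, each shared $t$-privately, requires $N>Mt$. Fosli, Ishai, Kolobov and Wootters \cite{FIKW} proved the rate bound $1-Mt/N$ for linear schemes, and gave nonlinear schemes that exceed it in some cases. Our decoder escapes these bounds because it depends on the value $e$ that it first recovers.

Lowering the degree of a table by covering its domain with Hamming balls goes back to Ambainis and Lokam \cite{AL}. They used it for simultaneous-message protocols, improving on Babai, Kimmel and Lokam; see \cite{BGKL}. Those protocols compute a single bit, and neither a download rate nor privacy against the receiver is considered. Step 3 of our converse is in the spirit of the counting bound in \cite{BGKL} and of the partition of the servers in \cite{BIW}. The term $\Gamma_c\zeta$ is a conditional disclosure mask \cite{GIKM}, and the hint is Warner's randomized response \cite{Warner}.

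For one user, the converses for coded storage in \cite{BU,SZ} assume that the files are encoded separately. Lemma \ref{lem:indep} avoids this assumption. Its proof adapts the method of reducing correlations by conditioning on random samples \cite{Montanari,RT}. Rate--leakage tradeoffs for one user are studied in \cite{Lin,Samy,Anand}. We know of no earlier such tradeoff for the multi-user blind problem.

\section{Conclusion}\label{sec:conclusion}
Under the hypotheses of Theorem \ref{thm:capacity}, a user costs, to first order, its collusion threshold times the probability that the colluders guess its index wrongly. Even under perfect privacy a blind guess is sometimes right, and this is why the rate of \cite{ZYT} can be exceeded.

Several cases are not settled here. Our bounds do not meet when a single threshold is comparable to $N$, and we have no lower bound on the secrecy rate for $X>0$. Also, Theorem \ref{thm:scheme} does not need $T<N_0$. In the setting of Table \ref{tab:comp} it gives the rate $1-\omega/2$ for all $\omega<2$, and so supports almost twice as many users as \cite{ZYT}. We do not know whether this rate is optimal for $1<\omega<2$.

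\appendix[Proof of Privacies]
\begin{Lemma}
Both versions of the scheme in Section \ref{sec:scheme} satisfy \eqref{eq:user} and \eqref{eq:blind}.
\end{Lemma}
\begin{IEEEproof}
\emph{User privacy.}
A polynomial of degree at most $T_m$ corresponds bijectively to its values at $\beta_{i,s}$ and at any $T_m$ of the points $\alpha_n$. The field elements that $T_m$ servers receive from user $m$ are therefore uniform and independent of $(\theta_m,c_m)$. Given the hint, $\theta_m$ equals $c_m$ with probability $p_m$. It takes each other value with probability $(1-p_m)/(F_m-1)\le p_m$. This proves \eqref{eq:user}.

\emph{Blind privacy and server privacy.}
Fix $\cW$, $\cY_{[N]}$, $\theta$ and $\cZ_{[M]}$. By \eqref{eq:answer}, and given also the $\zeta_{i,s}$, the polynomials $A^{j,s}$ are independent. Each is uniform among the polynomials of degree less than $N_1$ that take the values \eqref{eq:value}. Likewise, $A^0$ is uniform subject to its value at $\beta_{1,1}$, which is determined by $e$.

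For good $j$, the value \eqref{eq:value} is $\mathbf x_j\mathbf w^\theta_{i,s}$. For bad $j$, Lemma \ref{lem:ball} shows that it is a constant plus a nonzero multiple of $\mathbf x'_j\zeta_{i,s}$. At most $b$ balls are bad, and their rows $\mathbf x'_j$ are linearly independent. So the values for the bad balls, over all $i$, $s$ and all blocks, are independent and uniform.

The set of good balls is determined by $e$. Hence the conditional law of $A_{[N]}$ depends only on $(e,\mathbf W^\theta)$. The coordinates $e_{m'}$, $m'\ne m$, are independent of $(\cW,\theta,\cZ_m)$. Averaging over them, the law of $A_{[N]}$ given $(\cW,\theta,\cZ_m)$ depends only on $(e_m,\mathbf W^\theta)$. Since $e_m$ is part of $\cZ_m$, this proves \eqref{eq:blind}.
\end{IEEEproof}

\end{document}
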